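# The Worst-Case Gap Between the Convex and Non-Convex Matrix Lasso Is λ²nr²/s

Claude

*Autonomous unpublished manuscript*

**Abstract**

The positive semidefinite matrix lasso and its rank-$r$ Burer–Monteiro factorization are known to be equivalent when the restricted isometry constant is very small. We ask how far apart the two formulations must be when the $s$ measurements are chosen as well as possible. For noiseless $n\times n$ ground truths of rank $r$, and $nr\ll s\ll\min\{nr^2,n^{5/3}\}$, we determine the answer including its constant. Every operator with vanishing restricted isometry constant has a ground truth at which the optimal values differ by $(1-o(1))\lambda^2nr^2/s$, and Gaussian operators attain this bound. The lower bound rests on an inequality of Alon–Boppana type. We also show that, for $r=O(n^{1/3})$, no restricted isometry makes the formulations equivalent for all ground truths with $o(nr^2)$ measurements, although $O(nr)$ suffice for recovery. For Gaussian operators, this equivalence has a sharp threshold at $s=2nr^2$.

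## 1 Introduction

In symmetric matrix sensing, a matrix $M^*\succeq0$ of size $n$ and rank $r$ is observed through a linear operator $\mathcal A(M)=(\langle A_i,M\rangle)_{i\le s}$. With exact data and $\lambda>0$, the matrix lasso is

$$\min_{M\succeq0}\ F(M):=\tfrac12\|\mathcal A(M-M^*)\|^2+\lambda\operatorname{tr}M. \tag{1}$$

Its factorization at the true rank (Burer and Monteiro, 2003) is

$$\min_{X\in\mathbb R^{n\times r}}\ \tfrac12\|\mathcal A(XX^T-M^*)\|^2+\lambda\|X\|_F^2. \tag{2}$$

Let $g(M^*,\lambda)\ge0$ be the optimal value of (2) minus that of (1). It vanishes exactly when (1) has a solution of rank at most $r$. We study the *worst-case gap*

$$\Gamma=\Gamma(\mathcal A):=\sup\{g(M^*,\lambda)/\lambda^2:\ M^*\succeq0,\ \operatorname{rank}M^*=r,\ \lambda>0\}.$$

Yang et al. (preprint) study the equivalence of (1) and (2) under the following property, with a constant that must shrink as $r$ grows.

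**Definition 1** (Recht et al., 2010). *$\mathcal A$ satisfies the $(k,\delta)$-RIP, where $0\le\delta<1$, if $(1-\delta)\|M\|_F^2\le\|\mathcal A(M)\|^2\le(1+\delta)\|M\|_F^2$ for all symmetric $M$ of rank at most $k$.*

Such a sufficient condition has to cover the worst operator with a given $\delta$. It leaves open whether a well-designed restricted isometry with $O(nr)$ measurements could have $\Gamma=0$. We therefore ask about the best operator: **with $s$ measurements, how small can $\Gamma$ be?**

### 1.1 Related work

#### 1.1.1 Convex relaxation model

Candès and Plan (2011) proved error bounds for the matrix lasso from $O(nr)$ Gaussian measurements. Zhang (2026) gives the sharp RIP threshold for such bounds.

The strongest rank guarantee under RIP that we know is due to McRae (2024), for the rectangular lasso. Without noise, the $(2r,\delta)$-RIP with $\delta\le1/16$ gives solution rank at most $(1+25\delta^2)r$. Thus $O(nr^2)$ Gaussian measurements suffice for equivalence. The noiseless condition of Yang et al. is $\delta=O(1/(r\kappa^4))$, where $\kappa$ is the condition number of a factor of $M^*$.

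For one fixed ground truth, rank consistency is governed by a least-squares dual certificate (Bach, 2008; Vaiter et al., 2018). That certificate is valid with $O(nr)$ Gaussian measurements (Candès and Recht, 2013).

#### 1.1.2 Non-convex model

Chen et al. (2020) connected the two formulations in matrix completion. Ouyang et al. (2025) and McRae and Zhang (2026) found sharp RIP conditions under which second-order critical points of the factorized problem solve the convex one. These conditions presuppose a convex solution of low enough rank, and their sharpness refers to specially constructed operators.

The closest negative results that we know concern particular random ensembles. Stöger and Zhu (2025) observed that for Gaussian operators the supremum of $\|\mathcal A^*\mathcal A(M)-M\|_2$ over rank-$r$ contractions is at least of order $r\sqrt{n/s}$. Rauhut (2008) showed that uniform recovery by greedy methods fails for random Fourier measurements at the usual sample size. Our lower bounds apply to every restricted isometry.

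### 1.2 Motivation: Insights from codes and expanders

Since $\mathcal A^*\mathcal A$ has rank at most $s$, the argument of Welch (1974) shows that the eigenvalues of $\mathcal A^*\mathcal A(vv^T)$ have root mean square at least about $\sqrt{n/(2s)}$ for a random unit vector $v$. Suppose that the range of $M^*$ is spanned by $r$ eigenvectors whose eigenvalues are well above $1/r$. Then the shrinkage of $M^*$ leaves a residual that outweighs the penalty in the direction $vv^T$, and the lasso increases the rank.

Two obstacles remain. First, the constraint $M\succeq0$ makes only positive eigenvalues useful, and a second moment does not detect signs. We use the positivity of a third moment, a device familiar from spherical codes (Sidelnikov, 1974). Second, the Gaussian spectral edge is twice the root mean square. Recovering this factor for arbitrary operators is analogous to the Alon–Boppana theorem for graphs (Nilli, 1991; Hoory, 2005).

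### 1.3 Our contributions

1. We prove a lower bound on $\Gamma$ for all restricted isometries, whose constant is sharp as $\delta\to0$.
2. We compute $\Gamma$ asymptotically for Gaussian operators and locate the threshold at which it vanishes.
3. We show that equivalence for all ground truths needs order $nr^2$ measurements when $r=O(n^{1/3})$.

Table 1: Measurements for equivalence at all ground truths.

| Reference | Operators | Result |
|---|---|---|
| McRae (2024) | Gaussian, rectangular model | $s\ge Cnr^2$ suffices |
| Theorem 2 | Gaussian, $1\ll r\ll\sqrt n$ | threshold $s=2nr^2$ |
| Theorem 3 | every restricted isometry, $r=O(n^{1/3})$ | $s=\Omega_\delta(nr^2)$ is necessary |

**Notations.** Throughout, $n\ge2r$, and $\mathbb S^n$ is the space of symmetric matrices with the trace inner product. We put $\mathcal H=\mathcal A^*\mathcal A$ and $\mathcal N=\mathcal H-\mathrm{Id}$. The operator norm is $\|M\|_2$, the positive part is $M_+$, and the eigenvalues are $\lambda_1(M)\ge\dots\ge\lambda_n(M)$. We write $\tau=n^{-1}\operatorname{tr}$. For a random matrix, $\|Y\|_{L^3}=(\mathbb E\tau|Y|^3)^{1/3}$, and $\operatorname{Cov}(Y)$ is its covariance operator on $\mathbb S^n$. Constants $C,c$ depend only on their subscripts and may change between lines. In proofs of lower bounds we may assume $\Gamma<\infty$.

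## 2 Main results

In asymptotic statements, $n\to\infty$ and $r,s,\mathcal A$ depend on $n$.

**Theorem 1.** *Fix $\delta<1$. If $\mathcal A$ satisfies the $(2r,\delta)$-RIP and $s=o(\min\{nr^2,n^{5/3}\})$, then*

$$\Gamma\ge\left(\frac{(1-\delta)^2}{(1+\delta)^3}-o(1)\right)\frac{nr^2}{s}.$$

A *Gaussian operator* has $A_i=G_i/\sqrt s$, where the $G_i$ are independent standard Gaussian vectors of $\mathbb S^n$.

**Theorem 2.** *Let $\mathcal A$ be Gaussian, with $r\to\infty$, $nr=o(s)$ and $s=o(n^2)$. Put $\theta=r\sqrt{2n/s}$. Then*

$$\frac{1+\sqrt{2\Gamma}}{\max\{1,\theta\}}\longrightarrow1\quad\text{in probability}.$$

*Moreover, the following hold with probability tending to one.*

- *If $\liminf s/(nr^2)>2$, then for all $M^*$ and $\lambda$ the solution of (1) is unique and has rank at most $r$.*
- *If $\limsup s/(nr^2)<2$, then $\Gamma>0$.*

When $nr\ll s\ll\min\{nr^2,n^{5/3}\}$, Gaussian operators have $\delta\to0$ and $\Gamma=(1+o(1))nr^2/s$. By Theorem 1, no family with $\delta\to0$ does better.

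The next bounds are non-asymptotic and also apply near the threshold.

**Theorem 3.** *Every operator with the $(2r,\delta)$-RIP satisfies*

$$1+2\delta+(1+\delta)^{3/2}\sqrt{2\Gamma}\ \ge\ (1-\delta)\,r\sqrt{\frac n{2s}}-C_\delta\,rn^{-1/3}, \tag{3}$$

$$\frac{n^2}{s}\ \le\ C_\delta\left(1+(1+\sqrt\Gamma)\,nr^{-3/2}\right). \tag{4}$$

*In particular, $\Gamma=0$ requires both $s\ge c_\delta\min\{nr^2,n^{5/3}\}$ and $s\ge c_\delta\min\{nr^{3/2},n^2\}$. For fixed $\delta$ and $r=o(n^{1/3})$, it requires*

$$s\ge\left(\frac12-o(1)\right)\left(\frac{1-\delta}{1+2\delta}\right)^2nr^2.$$

**Remark 1.** The lower bounds use $\Gamma$ only through Lemma 2 below. The bound in that lemma is continuous in the range of $M^*$ and does not involve its eigenvalues. Whenever our bounds force $\Gamma>0$, equivalence therefore fails on an open set of ground truths, each for all sufficiently small $\lambda$. This set includes matrices with $\kappa=1$.

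**Remark 2.** Some hypothesis on $\mathcal A$ is necessary. Take $\mathcal A(M)=MB$ with $B\in\mathbb R^{n\times r}$, so that $s=nr$. For any $M\succeq0$, the Nyström approximation $MB(B^TMB)^\dagger B^TM\preceq M$ has rank at most $r$ and the same measurements. Hence $\Gamma=0$. This operator annihilates every matrix whose range is orthogonal to $B$.

## 3 From the gap to the spectrum of $\mathcal A^*\mathcal A$

Proofs for this section and the next are in Appendix A. We begin with elementary consequences of the RIP.

**Lemma 1.** *Under the $(k,\delta)$-RIP,*

$$|\langle\mathcal N(M_1),M_2\rangle|\le\delta\|M_1\|_F\|M_2\|_F\quad\text{if }\operatorname{rank}M_1+\operatorname{rank}M_2\le k. \tag{5}$$

*Under the $(2r,\delta)$-RIP, $\|\mathcal H\|\le3n/r$, and $\mathcal H(I)/n=B+B'$ with $\|B\|_2\le\delta/r$ and $\|B'\|_F\le4$.*

Assume the $(2r,\delta)$-RIP from now on. For an $r$-dimensional subspace $U$ with projector $P$, let

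$$T=\{X\in\mathbb S^n:(I-P)X(I-P)=0\}.$$

Elements of $T$ have rank at most $2r$, so the compression of $\mathcal H$ to $T$ has spectrum in $[1-\delta,1+\delta]$. Hence there is a unique $E_U\in T$ with $\mathcal P_T\mathcal H(E_U)=P$, and

$$\langle P,E_U\rangle\ge\frac r{1+\delta},\qquad\|E_U\|_F\le\frac{\sqrt r}{1-\delta}. \tag{6}$$

The next lemma is a quantitative, one-sided form of the necessary condition of Bach (2008).

**Lemma 2.** *For every $M^*\succeq0$ with range $U$ and every nonzero $V\succeq0$ of rank at most $r$,*

$$\liminf_{\lambda\to0}\frac{g(M^*,\lambda)}{\lambda^2}\ge\frac{(\langle\mathcal H(V),E_U\rangle-\operatorname{tr}V)_+^2}{2(1+\delta)\|V\|_F^2}.$$

Choosing $U$ among the invariant subspaces of $\mathcal H(V)$ turns this into a spectral constraint.

**Proposition 1.** *For $V\succeq0$ of rank at most $r$, put*

$$a(V)=\frac{1+\delta}{r}\left(\operatorname{tr}V+\sqrt{2(1+\delta)\Gamma}\,\|V\|_F\right).$$

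*Then*

$$\|(\mathcal H(V)-a(V)I)_+\|_F\le C_\delta\|V\|_F,\qquad\operatorname{tr}(\mathcal H(V)-a(V)I)_+\le C_\delta\sqrt r\,\|V\|_F.$$

For the converse direction, let $\mathcal V_k$ be the set of $V\succeq0$ with rank at most $k$ and $\|V\|_F=1$. Let $\mathcal D$ be the set of $0\preceq\Delta_0\preceq I$ with rank at most $r$. The proof of the next lemma borrows McRae's (2024) comparison with the soft-thresholded ground truth.

**Lemma 3.** *Assume the $(4r,\delta)$-RIP with $\delta\le1/3$. Put $k=\lfloor4\delta^2r\rfloor+1\le r$ and*

$$\mu=\sup_{V\in\mathcal V_k,\ \Delta_0\in\mathcal D}\langle\mathcal N(V),\Delta_0\rangle+3\delta^2\sqrt r.$$

*Then $\Gamma\le\frac12(1+\delta)(\mu-1)_+^2$. If $\mu<1$, then for all $M^*$ and $\lambda$ the solution of (1) is unique and has rank at most $r$.*

## 4 The spectrum at a random low-rank matrix

Let $\Pi$ be the orthogonal projection onto traceless matrices, and let $v$ be uniform on the unit sphere. Define

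$$Y=\Pi\mathcal H\Pi(vv^T),\qquad\sigma^2=\mathbb E\tau(Y^2).$$

Then $\mathbb EY=0$.

**Lemma 4.** *The matrix $Y$ has the following properties.*

*(a) $\sigma^2\ge(1-\delta)^2(1-3n^{-2})\,n/(2s)$.*

*(b) $\mathbb E\tau(Y^3)\ge0$.*

*(c) $\|\operatorname{Cov}(Y)\|\le18/r^2$.*

*(d) $\mathcal H(vv^T)=Y+B+R$, with $B$ from Lemma 1 and $\|R\|_{L^3}\le Cn^{-1/3}$.*

Since $Y$ is obtained from $\mathcal H(vv^T)$ by centering and projecting, part (a) gives

$$\mathbb E\|\mathcal H(vv^T)\|_F^2\ge n\sigma^2\ge(1-\delta)^2\frac{n^2}{8s}. \tag{7}$$

Thus the dimension-free upper bound on $\|\mathcal A^*\mathcal A(M)\|_F$ in Proposition 1 of Yang et al. cannot hold when $s=o(n^2)$. We use no result from that paper.

For independent copies $Y_j$ of $Y$, write $S_k=k^{-1/2}\sum_{j\le k}Y_j$. Proposition 1 bounds the upper spectral edge of $S_k$, up to a small error.

**Lemma 5.** *For $1\le k\le r$, put $\alpha_k=\big((1+2\delta)\sqrt k+(1+\delta)^{3/2}\sqrt{2\Gamma}\big)/r$. Then*

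$$\|(S_k-\alpha_kI)_+\|_{L^3}\le C_{\delta,k}\left(1+(k-1)\sqrt\Gamma/r\right)n^{-1/3}.$$

To bound this edge from below, we pass to a free model. Let $x_i$ be a standard free semicircular family, and let $\varphi$ be the tensor product of $\tau$ with its trace. For $K_i\in\mathbb S^n$ and independent standard normal variables $g_i$, set

$$G=\sum_i g_iK_i,\qquad X_{\rm free}=\sum_iK_i\otimes x_i,\qquad D=\sum_iK_i^2.$$

By (1.10) and Theorem 2.7 of Bandeira et al. (2023), we have $\|X_{\rm free}\|\le2\|D\|_2^{1/2}$ and, for every integer $p\ge1$,

$$\left|(\mathbb E\tau\,G^{2p})^{1/2p}-\varphi(X_{\rm free}^{2p})^{1/2p}\right|\le2p^{3/4}\big(\|\operatorname{Cov}(G)\|\,\|D\|_2\big)^{1/4}. \tag{8}$$

The following lemma is a matrix analogue of Hoory's (2005) bound for irregular trees. It does not require $D$ to be a multiple of the identity.

**Lemma 6.** *If $D\preceq LI$ and $\rho=\tau(D)^{1/2}>0$, then for all integers $m\ge2$ and $p\ge1$,*

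$$\varphi(X_{\rm free}^{2p})\ge\frac{\rho^2}{Lm^3}\big(2\rho(1-1/m)\big)^{2p}.$$

**Proposition 2.** *Let $Y=Y^{(n)}$ be any sequence of centered random symmetric matrices with $\mathbb E\tau(Y^2)=1$, $\sup_n\mathbb E\tau|Y|^3<\infty$ and $\|\operatorname{Cov}(Y)\|\to0$. Define $S_k$ as above. If $\beta\ge0$ and $\mathbb E\tau(S_k-\beta I)_+\to0$ for every fixed $k$, then $\beta\ge2$.*

The Gaussian comparison in its proof is an elementary Lindeberg argument. Brailovskaya and van Handel (2024) prove much stronger universality principles of this kind.

## 5 Proof of main results

*Proof of Theorem 1.* The operator is injective on $T$, so $s\ge n$, and the hypothesis forces $r\to\infty$. By Lemma 4(a), $r\sigma\to\infty$ and $n^{1/3}\sigma\to\infty$.

Suppose that the conclusion fails. By Lemma 4(a), along a subsequence we have $(1+\delta)^{3/2}\sqrt{2\Gamma}\le\beta_0r\sigma$ for some $\beta_0<2$. Fix $\beta\in(\beta_0,2)$. For each fixed $k$, eventually $\alpha_k\le\beta\sigma$, and Lemma 5 gives

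$$\|(S_k/\sigma-\beta I)_+\|_{L^3}\le C_{\delta,k}(\sigma^{-1}+1)n^{-1/3}\to0.$$

The case $k=1$ and Lemma 4(b) give $\mathbb E\tau|Y|^3\le2\mathbb E\tau(Y_+^3)=O(\sigma^3)$. Lemma 4(c) gives $\|\operatorname{Cov}(Y/\sigma)\|\to0$. Applying Proposition 2 to $Y/\sigma$ yields $\beta\ge2$, a contradiction. □

*Proof of Theorem 2.* By the covering argument of Candès and Plan (2011, Theorem 2.3), the $(4r,\delta)$-RIP holds with $\delta=C\sqrt{nr/s}\to0$, with probability tending to one. Note that $\delta\sqrt r\le C\theta$.

For fixed $V$ with $\|V\|_F=1$, split each $G_i$ along $V$ and $V^\perp$. This gives

$$\mathcal H(V)\overset{d}{=}\chi^2V+\frac{\chi}{\sqrt s}\big(G-\langle G,V\rangle V\big), \tag{9}$$

where $s\chi^2$ is chi-squared with $s$ degrees of freedom and $G$ is an independent standard Gaussian vector of $\mathbb S^n$. In this normalization, $\mathbb E\|G\|_2=(1+o(1))\sqrt{2n}$, and the spectral distribution of $G/\sqrt{2n}$ converges to the semicircle law on $[-1,1]$.

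*Upper bound.* In Lemma 3 we have $k=o(r)$ and $3\delta^2\sqrt r=o(\theta)$. Fix $\varepsilon\in(0,1)$. The set $\mathcal V_k$ contains an $\varepsilon$-net of size at most $(18/\varepsilon)^{(2n+1)k}$ (Candès and Plan, 2011, Lemma 3.1).

The function $G\mapsto\sup_{\mathcal D}\langle G,\Delta_0\rangle$ is $\sqrt r$-Lipschitz and is at most $r\|G\|_2$. By Gaussian concentration, outside an event of probability $Ce^{-t^2/2}$,

$$|\chi-1|\le\frac{t+1}{\sqrt s},\qquad|\langle G,V\rangle|\le t,\qquad\sup_{\mathcal D}\langle G,\Delta_0\rangle\le r\,\mathbb E\|G\|_2+t\sqrt r.$$

Take $t=C_\varepsilon\sqrt{nk}=o(\sqrt s)$, large enough for a union bound over the net. Since $|\langle V,\Delta_0\rangle|\le\sqrt r$, (9) shows that, with probability tending to one, every net point satisfies

$$\sup_{\mathcal D}\langle\mathcal N(V),\Delta_0\rangle\le(1+o(1))\theta+Ct\sqrt{r/s}=(1+o(1))\theta.$$

By (5), passing from the net to $\mathcal V_k$ costs at most $\varepsilon\delta\sqrt r\le C\varepsilon\theta$. As $\varepsilon$ is arbitrary, $\mu\le(1+o(1))\theta$ in probability. Lemma 3 gives the upper bound on $\Gamma$ and the assertion for $\liminf s/(nr^2)>2$.

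*Lower bound.* Take $V=e_1e_1^T$ and fix $\varepsilon\in(0,1/2)$. By (9), $\mathcal H(V)$ is distributed as a rank-one perturbation of $\chi G/\sqrt s$. With probability tending to one, at least $c_\varepsilon n$ of its eigenvalues exceed $(1-\varepsilon)\sqrt{2n/s}$.

If $a(V)\le(1-2\varepsilon)\sqrt{2n/s}$, then $\|(\mathcal H(V)-a(V)I)_+\|_F^2\ge c_\varepsilon n^2/s\to\infty$, contrary to Proposition 1. Hence

$$(1+\delta)\left(1+\sqrt{2(1+\delta)\Gamma}\right)=r\,a(V)\ge(1-2\varepsilon)\theta.$$

Together with $\Gamma\ge0$, this proves the remaining assertions. □

*Proof of Theorem 3.* Let $\varepsilon=C_\delta n^{-1/3}$ be the bound of Lemma 5 for $k=1$, and put $a=\alpha_1+\varepsilon$. For real $y$ and $x=(y-a)_+$,

$$y^3+ay^2-a^2y-a^3=(y-a)(y+a)^2\le x(x+2a)^2.$$

Apply this to the eigenvalues of $Y$. Using $\mathbb EY=0$, Lemma 4(b) and Hölder's inequality, we get

$$a\sigma^2-a^3\le\varepsilon(\varepsilon+2a)^2\le9a^2\varepsilon.$$

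Thus $\sigma\le a+5\varepsilon=\alpha_1+6\varepsilon$. Lemma 4(a) gives $\sigma\ge(1-\delta)\sqrt{n/(2s)}-3n^{-3/2}$, and (3) follows.

For (4), let $Z=\mathcal H(vv^T)$. By (5), its $r$ eigenvalues of largest modulus have Euclidean norm at most $2$. The others therefore have modulus at most $2/\sqrt r$, so

$$\|Z\|_F^2\le4+2r^{-1/2}\operatorname{tr}|Z|.$$

Since $\mathbb E\operatorname{tr}Z=\|\mathcal A(I)\|^2/n\ge0$, Proposition 1 gives

$$\mathbb E\operatorname{tr}|Z|\le2\,\mathbb E\operatorname{tr}Z_+\le C_\delta\left((1+\sqrt\Gamma)\,n/r+\sqrt r\right).$$

Combining these bounds with (7) proves (4). Setting $\Gamma=0$ in (3) and (4) gives the stated consequences. □

## 6 Conclusion

For $nr\ll s\ll\min\{nr^2,n^{5/3}\}$, the smallest worst-case gap between (1) and (2) among operators with vanishing RIP constant is $(1+o(1))\lambda^2nr^2/s$, and Gaussian operators attain it. For $r=O(n^{1/3})$, closing the gap with a restricted isometry takes order $r$ times as many measurements as recovery.

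Two questions are not settled here. For $1\ll r\ll n^{1/3}$ and $\delta\to0$, we locate the smallest ratio $s/(nr^2)$ allowing $\Gamma=0$ only between $1/2$ and $2$. For $n^{1/3}\ll r\ll n^{2/3}$, our lower bounds fall short of $\min\{nr^2,n^2\}$.

## References

Bach, F. (2008). Consistency of trace norm minimization. *Journal of Machine Learning Research*, 9.

Bandeira, A. S., Boedihardjo, M. T., and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Inventiones Mathematicae*, 234. arXiv:2108.06312.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geometric and Functional Analysis*, 34.

Burer, S. and Monteiro, R. D. C. (2003). A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Mathematical Programming*, 95.

Candès, E. J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 57.

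Candès, E. J. and Recht, B. (2013). Simple bounds for recovering low-complexity models. *Mathematical Programming*, 141.

Chen, Y., Chi, Y., Fan, J., Ma, C., and Yan, Y. (2020). Noisy matrix completion: Understanding statistical guarantees for convex relaxation via nonconvex optimization. *SIAM Journal on Optimization*, 30.

Hoory, S. (2005). A lower bound on the spectral radius of the universal cover of a graph. *Journal of Combinatorial Theory, Series B*, 93.

McRae, A. D. (2024). Low solution rank of the matrix LASSO under RIP with consequences for rank-constrained algorithms. arXiv:2404.12828.

McRae, A. D. and Zhang, R. Y. (2026). Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

Nica, A. and Speicher, R. (2006). *Lectures on the Combinatorics of Free Probability*. Cambridge University Press.

Nilli, A. (1991). On the second eigenvalue of a graph. *Discrete Mathematics*, 91.

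Ouyang, W., Pong, T. K., and Yue, M.-C. (2025). Burer-Monteiro factorizability of nuclear norm regularized optimization. arXiv:2505.00349.

Rauhut, H. (2008). On the impossibility of uniform sparse reconstruction using greedy methods. *Sampling Theory in Signal and Image Processing*, 7.

Recht, B., Fazel, M., and Parrilo, P. A. (2010). Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 52.

Sidelnikov, V. M. (1974). New bounds for densest packing of spheres in $n$-dimensional Euclidean space. *Mathematics of the USSR-Sbornik*, 24.

Stöger, D. and Zhu, Y. (2025). Non-convex matrix sensing: Breaking the quadratic rank barrier in the sample complexity. *Conference on Learning Theory*.

Vaiter, S., Peyré, G., and Fadili, J. (2018). Model consistency of partly smooth regularizers. *IEEE Transactions on Information Theory*, 64.

Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20.

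Yang, J., Song, X., Shen, C., and Ma, Z. (preprint). Recovery guarantees of the matrix lasso problem: On equivalence of convex and non-convex formulations.

Zhang, R. Y. (2026). Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018.

## A Technical appendices

### A.1 Proof of Lemma 1

For (5), normalize $M_1$ and $M_2$, apply the RIP to $M_1\pm M_2$, and subtract.

Put $m=\lceil n/r\rceil\le2n/r$. Every $M\in\mathbb S^n$ is a sum of $m$ mutually orthogonal matrices of rank at most $r$. So (5) gives $|\langle\mathcal N(M),M\rangle|\le\delta m\|M\|_F^2$, and $\|\mathcal H\|\le3n/r$.

Decomposing $I$ in this way gives $|\langle\mathcal N(I),X\rangle|\le\delta m\sqrt r\|X\|_F$ whenever $\operatorname{rank}X\le r$. Hence the $r$ eigenvalues of $\mathcal N(I)/n$ of largest modulus have Euclidean norm at most $\delta m\sqrt r/n\le2$. The others have modulus at most $\delta m/n\le\delta/r+1/n$.

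Let $B$ be $\mathcal N(I)/n$ with its eigenvalues clipped to $[-\delta/r,\delta/r]$. Then $B'=I/n+\mathcal N(I)/n-B$ satisfies $\|B'\|_F\le2+2/\sqrt n\le4$. □

### A.2 Proof of Lemma 2

Put $h(X)=\frac12\|\mathcal A(X)\|^2+\operatorname{tr}X$, so that $F(M^*+\lambda X)-F(M^*)=\lambda^2h(X)$. For $X\in T$ we have $\operatorname{tr}X=\langle P,X\rangle=\langle\mathcal H(E_U),X\rangle$. Thus $-E_U$ minimizes $h$ on $T$.

Write $M^*=\operatorname{diag}(\Sigma,0)$ with respect to $U\oplus U^\perp$. For bounded $X$ and small $\lambda$, the matrix $M^*+\lambda X$ is positive semidefinite of rank at most $r$ exactly when

$$X_{22}=\lambda X_{21}(\Sigma+\lambda X_{11})^{-1}X_{12}. \tag{10}$$

Let $M^*+\lambda X_\lambda$ be an optimal matrix for (2). Then $h(X_\lambda)\le0$ and $\operatorname{rank}X_\lambda\le2r$, so the RIP bounds $X_\lambda$ uniformly in $\lambda$. By (10), $X_\lambda$ is within $O(\lambda)$ of $T$. Hence $h(X_\lambda)\ge h(-E_U)-O(\lambda)$.

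Also by (10), there is $X'_\lambda=-E_U+O(\lambda)$ with $M^*+\lambda X'_\lambda\succeq0$. For fixed $t\ge0$, the matrix $M^*+\lambda(X'_\lambda+tV)$ is feasible in (1). Consequently,

$$\liminf_{\lambda\to0}\frac{g(M^*,\lambda)}{\lambda^2}\ge h(-E_U)-h(-E_U+tV)=t\big(\langle\mathcal H(V),E_U\rangle-\operatorname{tr}V\big)-\frac{t^2}2\|\mathcal A(V)\|^2.$$

Apply the RIP to $V$ and optimize over $t$. □

### A.3 Proof of Proposition 1

Write $Z=\mathcal H(V)$, $a=a(V)$, $z_j=\lambda_j(Z)$ and $w_j=(z_j-a)_+$. By Lemma 2, $\langle Z,E_U\rangle\le ra/(1+\delta)$ for every $U$.

Suppose that $z_{j+r}>a$. Let $U$ be spanned by orthonormal eigenvectors for $z_j,\dots,z_{j+r-1}$. Since $Z$ commutes with $P$ and $E_U\in T$, (6) gives

$$\langle Z,E_U\rangle=z_{j+r}\langle P,E_U\rangle+\langle PZP-z_{j+r}P,E_U\rangle\ge\frac{rz_{j+r}}{1+\delta}-\frac{r(z_j-z_{j+r})}{1-\delta}.$$

Comparing the two bounds yields $(1-\delta)w_{j+r}\le(1+\delta)(w_j-w_{j+r})$, that is,

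$$w_{j+r}\le\tfrac{1+\delta}2\,w_j.$$

This inequality is trivial when $z_{j+r}\le a$. By (5), $\sum_{j\le r}w_j^2\le(1+\delta)^2\|V\|_F^2$, and hence $\sum_{j\le r}w_j\le(1+\delta)\sqrt r\|V\|_F$. Summing the geometric series proves both claims. □

### A.4 Proof of Lemma 3

By scaling, take $\lambda=1$. Put $M_0=(M^*-I)_+$ and $\Delta_0=M^*-M_0\in\mathcal D$. Let $M$ minimize $F$ among positive semidefinite matrices of rank at most $2r$, and put $\Delta=M^*-M$. Since $(I-\Delta_0)M_0=0$,

$$0\ge F(M)-F(M_0)=\tfrac12\|\mathcal A(M-M_0)\|^2+\langle I-\Delta_0,M\rangle-\langle\mathcal N(\Delta_0),M-M_0\rangle.$$

The middle term is nonnegative. The RIP and (5) therefore give

$$\|\Delta-\Delta_0\|_F=\|M-M_0\|_F\le\frac{2\delta\sqrt r}{1-\delta}\le3\delta\sqrt r,\qquad\|\Delta\|_F\le2\sqrt r.$$

Both $\Delta$ and $\Delta-\Delta_0$ have rank at most $3r$, so (5) has two consequences. First, $\langle\mathcal N(\Delta),V\rangle\le\mu$ for all $V\in\mathcal V_k$. Second, the top $r$ eigenvalues of $\mathcal N(\Delta)$ have sum of squares at most $4\delta^2r<k$. Thus $K=(\mathcal N(\Delta)-I)_+$ has rank less than $k$.

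Let $W=\nabla F(M)=I-\mathcal H(\Delta)$. Stationarity with respect to a factor of $M$ gives $WM=0$, so $M\preceq(M-W)_+$. Moreover,

$$M-W=M^*+\mathcal N(\Delta)-I. \tag{11}$$

Weyl's inequality yields $\lambda_{r+j}(M)\le\lambda_j(K)$ for $j\ge1$. In particular, $\operatorname{rank}M<2r$. Every $M+tuu^T$ with $t\ge0$ is then admissible, so $W\succeq0$ and $M$ solves (1).

Let $R$ be the part of $M$ beyond its $r$ leading eigenvalues. Since $WR=0$,

$$g(M^*,1)\le F(M-R)-F(M)=\tfrac12\|\mathcal A(R)\|^2\le\tfrac12(1+\delta)\|K\|_F^2.$$

If $K\ne0$, then $V=K/\|K\|_F$ belongs to $\mathcal V_k$ and has trace at least $1$. Hence $\|K\|_F=\langle\mathcal N(\Delta)-I,V\rangle\le\mu-1$, which proves the bound on $\Gamma$.

If $\mu<1$, then $\mathcal N(\Delta)\prec I$, so the matrix (11) has at most $r$ nonnegative eigenvalues. It is positive semidefinite on $\ker W$, so $\dim\ker W\le r$. All solutions of (1) have the same image under $\mathcal A$, and hence the same gradient $W$. Their ranges lie in $\ker W$, and the RIP gives uniqueness. □

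### A.5 Proof of Lemma 4

For traceless symmetric $K_1,K_2,K_3$, Wick's formula gives

$$\mathbb E\prod_{i=1}^2v^TK_iv=\frac{2\operatorname{tr}(K_1K_2)}{n(n+2)},\qquad\mathbb E\prod_{i=1}^3v^TK_iv=\frac{8\operatorname{tr}(K_1K_2K_3)}{n(n+2)(n+4)}.$$

With $\mathcal H_0=\Pi\mathcal H\Pi$, the first identity gives $\operatorname{Cov}(Y)=2\mathcal H_0^2/(n(n+2))$. Part (c) follows from Lemma 1.

For (a), the traceless symmetric matrices form an irreducible representation of $O(n)$ of dimension $d=(n-1)(n+2)/2$. Averaging the RIP over the orbit of a traceless matrix of rank two gives $\operatorname{Tr}\mathcal H_0\ge(1-\delta)d$. Since $\operatorname{rank}\mathcal H_0\le s$,

$$\sigma^2=\frac{2\operatorname{Tr}\mathcal H_0^2}{n^2(n+2)}\ge\frac{2(1-\delta)^2d^2}{sn^2(n+2)}=(1-\delta)^2\,\frac{n^3-3n+2}{2sn^2}.$$

For (b), put $\tilde A_i=\Pi A_i$. Then $Y=\sum_i(v^T\tilde A_iv)\tilde A_i$, so

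$$\mathbb E\operatorname{tr}Y^3=\frac{8}{n(n+2)(n+4)}\sum_{i,j,l}\big(\operatorname{tr}\tilde A_i\tilde A_j\tilde A_l\big)^2\ge0.$$

For (d), put $\bar B=B+B'=\mathcal H(I)/n$ and $t=v^T\bar Bv-\tau(\bar B)$. Then $\mathcal H(vv^T)=Y+\bar B+tI$. We have $|t|\le10$ and $\mathbb Et^2\le2\|\bar B\|_F^2/n^2\le C/n$, so $\mathbb E|t|^3\le C/n$. Also $\|B'\|_{L^3}\le4n^{-1/3}$. Take $R=B'+tI$. □

### A.6 Proof of Lemma 5

Let $v_j$ be the vector defining $Y_j$, and put $V=\sum_{j\le k}v_jv_j^T$. Then $\operatorname{tr}V=k$ and $\|V\|_F\le\sqrt k+\zeta$, where $\zeta^2=\sum_{i\ne j}\langle v_i,v_j\rangle^2$. Since $\zeta\le k$ and $\mathbb E\zeta^2=k(k-1)/n$, we have $(\mathbb E\zeta^3)^{1/3}\le C_k(k-1)n^{-1/3}$.

By Lemma 4(d) and $\|B\|_2\le\delta/r$,

$$\sqrt k\,S_k\preceq\big(a(V)+k\delta/r\big)I+(\mathcal H(V)-a(V)I)_+-\sum_jR_j.$$

The scalar coefficient is at most $\sqrt k\,\alpha_k+4\zeta\sqrt\Gamma/r$. By Proposition 1 and Lemma 4(d), the other terms have $L^3$ norm at most $C_{\delta,k}n^{-1/3}$. To conclude, note that $S\preceq R$ implies $\operatorname{tr}S_+^3\le\operatorname{tr}|R|^3$, by monotonicity of eigenvalues. □

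### A.7 Proof of Lemma 6

Realize $x_i=\ell_i+\ell_i^*$ on the full Fock space (Nica and Speicher, 2006). Here $\ell_i$ raises the level by one, $\ell_i^*\ell_j=\delta_{ij}$, and $\ell_i^*$ annihilates the vacuum. The state $\varphi$ is $\tau$ tensored with the vacuum state. It is tracial on the algebra $\mathfrak M$ generated by the $n\times n$ matrices and the $x_i$.

Inverse powers of $D$ are taken on its range, on which all $K_i$ are supported. Put

$$\Lambda=\sum_iK_i\otimes\ell_i,\qquad J=\Lambda D^{-1/2},\qquad\eta(M)=\sum_iK_iMK_i.$$

Then $X_{\rm free}=\Lambda+\Lambda^*$, $\Lambda^*M\Lambda=\eta(M)$, $\|J\|\le1$ and $J^*\Lambda=D^{1/2}$. Define

$$\xi_j=\sum_{i=0}^jJ^iD^{1/2}(J^*)^{j-i},\qquad\text{so that }\|\xi_j\|\le(j+1)\sqrt L.$$

We have $\xi_0=D^{1/2}$ and $\xi_1=X_{\rm free}$. The identity $\xi_j=J\xi_{j-1}+D^{1/2}(J^*)^j$ gives

$$\xi_{j+1}=X_{\rm free}D^{-1/2}\xi_j-\eta(D^{-1/2})D^{-1/2}\xi_{j-1}\qquad(j\ge1).$$

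Hence every $\xi_j$ lies in $\mathfrak M$.

On the vacuum, $\xi_j$ acts as $J^jD^{1/2}$ and lands in level $j$. The map $M\mapsto J^*MJ=D^{-1/2}\eta(M)D^{-1/2}$ preserves the functional $M\mapsto\tau(DM)$. Therefore

$$\varphi(\xi_i^*\xi_j)=\rho^2\delta_{ij},\qquad\varphi(\xi_{j+1}^*X_{\rm free}\xi_j)=\tau(D^{3/2})\ge\rho^3,$$

and $\varphi(\xi_i^*X_{\rm free}\xi_j)=0$ unless $|i-j|=1$.

For $\xi=\sum_{j<m}\xi_j$ we obtain $\varphi(\xi^*\xi)=m\rho^2$, $\varphi(\xi^*X_{\rm free}\xi)\ge2(m-1)\rho^3$ and $\|\xi\|\le m^2\sqrt L$. Jensen's inequality and traciality now give

$$m\rho^2\big(2\rho(1-1/m)\big)^{2p}\le\varphi(\xi^*X_{\rm free}^{2p}\xi)\le m^4L\,\varphi(X_{\rm free}^{2p}).\qquad\square$$

### A.8 Proof of Proposition 2

*Truncation.* Let $b=\sup_n\mathbb E\tau|Y|^3$ and $D_0=\mathbb EY^2$. Convexity of the trace function gives $\tau(D_0^{3/2})\le b$. Fix $L>4b^2$, let $Q$ be the spectral projector of $D_0$ for $[0,L]$, and put $Y'=QYQ$. Then $\mathbb EY'^2\preceq LI$ and

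$$\mathbb E\tau(Y'^2)\ge1-2\tau\big(D_0(I-Q)\big)\ge1-2b/\sqrt L.$$

Compression by $Q$ increases neither the third absolute moment nor the covariance norm. By interlacing and $\beta\ge0$, the sums $S'_k=QS_kQ$ still satisfy $\mathbb E\tau(S'_k-\beta I)_+\to0$.

*Gaussian comparison.* Let $G$ be centered Gaussian with the covariance of $Y'$, and let $X_{\rm free}$ be its free model. By (8), every moment of $G$ is bounded in $n$. Pass to a subsequence along which the mean spectral distribution of $G$ converges, with all moments, to a symmetric measure $\nu$.

For real $\omega$ and symmetric $M,Z$, Duhamel's formula and Hölder's inequality give

$$\left|\frac{d^3}{dt^3}\,\tau\big(e^{i\omega(M+tZ)}\big)\right|\le|\omega|^3\,\tau|Z|^3.$$

Replace the $k$ summands of $S'_k$ one at a time by independent copies of $G/\sqrt k$. The first two moments agree, so Taylor's theorem yields

$$\left|\mathbb E\tau\,e^{i\omega S'_k}-\mathbb E\tau\,e^{i\omega G}\right|\le C|\omega|^3k^{-1/2},$$

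with $C$ independent of $n$, $k$ and $\omega$.

Let $f$ be smooth with compact support in $(\beta,\infty)$. Then $\mathbb E\tau f(S'_k)\to0$, and Fourier inversion gives $|\int f\,d\nu|\le C_fk^{-1/2}$ for every $k$. Thus $\nu$ has no mass above $\beta$. By symmetry, it is supported in $[-\beta,\beta]$.

*The edge.* By (8), $\varphi(X_{\rm free}^{2p})\to\int x^{2p}\,d\nu\le\beta^{2p}$ for each fixed $p$. Apply Lemma 6, take $2p$-th roots and let $p\to\infty$. This gives

$$\beta\ge2(1-1/m)\big(1-2b/\sqrt L\big)^{1/2}.$$

Letting $m\to\infty$ and $L\to\infty$ proves $\beta\ge2$. □
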